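# Dating interventions on an infection curve without an epidemic model: a piecewise analytic perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately interventions can be counted and dated from an infection curve whose dynamics are unknown. The trend is assumed only to be piecewise analytic, as it is in compartmental models with piecewise constant rates, and a change may occur in a derivative of any order. On the methodological side, we find the exact detection boundary for a single change-point and consistently estimate the number and orders of multiple change-points. We then estimate the date of a change of order $r\ge1$ with an asymptotically normal error of order $n^{-1/2}(\log n)^{2r-1}$, and show that neither this rate nor its constant can be improved. The resulting confidence intervals are valid under serial dependence and for the case counts of stochastic compartmental epidemics. Finally, we recover the dates at the parametric rate, up to logarithms, when cases are reported after a gamma-type delay whose distribution, including its shape parameter, is unknown.

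## 1. Introduction

Whether a lockdown slowed an epidemic is often judged by comparing its date with the date at which the infection curve changed. This comparison is delicate. The curve bends by itself as susceptible individuals are depleted, and an intervention reaches the reported counts only through incubation and reporting delays. A mechanistic model accounts for both effects (Dehning et al., 2020), but its answer depends on the assumed compartments and delay distributions. We ask how well interventions can be counted and dated when no such model is specified.

Jiang, Zhao and Shao (2020), hereafter JZS, approached this question by fitting a piecewise linear trend to log cumulative counts. They combined a self-normalized test with the narrowest-over-threshold (NOT) algorithm of Baranowski, Chen and Fryzlewicz (2019). Their Appendix B reports that quadratic pieces give fewer change-points, most of which no longer match a public health measure, and observes that the notion of a change-point then calls for more care. The difficulty is real. In an SEIR model, a jump in the transmission rate leaves both the level and the slope of the log cumulative curve continuous.

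We use a definition that does not depend on a fitted degree. Let
$$
Y_t=f(t/n)+u_t,\quad t=1,\dots,n,\qquad f=f_j\ \text{ on }(\kappa_{j-1},\kappa_j],\quad j=1,\dots,m+1, \tag{1.1}
$$
where $0=\kappa_0<\dots<\kappa_{m+1}=1$ and $f_j$ is an arbitrary real analytic function on the closed segment $S_j=[\kappa_{j-1},\kappa_j]$. A change-point is a date at which $f$ departs from its own analytic continuation. Thus
$$
f_{j+1}(x)-f_j(x)=\frac{\Delta_j}{r_j!}(x-\kappa_j)^{r_j}+O(|x-\kappa_j|^{r_j+1})
$$
for an integer *order* $r_j\ge0$ and a *size* $\Delta_j\neq0$. The number $m$, the dates, the orders and the pieces are all unknown. Any analytic output of an analytic differential equation with finitely many parameter switches has this form.

Earlier work falls into two groups. The first specifies the pieces parametrically. Root-$n$ estimation of a continuous change goes back to Hinkley (1969) and Feder (1975); see also Perron and Zhu (2005), Chen (2021) and Ng et al. (2026). Yu, Chatterjee and Xu (2022) treat polynomial pieces and unknown orders, with localization rate $n^{-1/(2r+1)}$ up to logarithms. For a specified stochastic compartmental model, the optimal detection rate is obtained in the recent preprint arXiv:2612.13515.

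The second group is nonparametric and views a jump in a derivative as a deconvolution problem (Neumann, 1997). The closest work is Goldenshluger, Tsybakov and Zeevi (2006). For one change-point and a known kernel, they obtain the minimax rate $n^{-1/2}(\log n)^{r-1/2}$ when the deconvolved signal is a step plus a function analytic *across* the change. This assumption fixes the shape of the response to the change, whereas an intervention alters the whole subsequent course of an epidemic. They also remark, without proof, that smoothness imposed separately on the two sides cannot improve on the Lipschitz rate, which is $n^{-2/(2r+3)}$ for a jump in the $r$th derivative. For such jumps, Theorem 2.3 below shows that it can.

Our main results are as follows. Let $\rho>1$ measure the region of analyticity of the pieces, and let $\Gamma^2$ be the long-run variance of the errors.

1. The smallest detectable change of order $r$ has size of order $n^{-1/2}(\log n)^{2r+1}(\log\log n)^{1/2}$, and we find the exact constant (Theorem 2.1). Multiple changes can be counted at the same rate (Theorem 2.2).

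2. For changes of non-vanishing size, the orders are estimated consistently. A date of order $r\ge1$ is estimated with an asymptotically normal error whose standard deviation is
$$
\frac{\Gamma}{\sqrt n\,|\Delta_j|}\cdot\frac{(r-1)!}{(2r-2)!\sqrt{2r-1}}\Big(\frac{\log n}{2\log\rho}\Big)^{2r-1}\Big(\frac1{|S_j|}+\frac1{|S_{j+1}|}\Big)^{r-1/2}. \tag{1.2}
$$
This equals the local asymptotic minimax bound (Theorems 2.3 and 2.4).

3. The number and dates of changes remain estimable, the dates at rate $n^{-1/2}$ up to logarithms, after convolution with an unknown gamma-type delay density (Theorem 3.1).

A fully specified model does not give a rate better than $n^{-1/2}$. Ignorance of the dynamics and of the delay therefore costs only logarithmic factors. This contrasts with forecasting, where extrapolating an analytic function loses a power of the noise level (Demanet and Townsend, 2019).

All results are asymptotic. The logarithmic factors are substantial for short daily series, and we make no claim about finite-sample performance. Proofs are in Appendix A.

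## 2. Methodology

In this section we construct a contrast statistic for each order. We use it to test for one change-point, to segment the series and to estimate the dates.

### 2.1. Testing for a single change-point

For an interval $I$ and $\rho>1$, let $E_\rho(I)\subset\mathbb C$ be the open elliptical region with foci at the ends of $I$ and semi-axes summing to $\rho|I|/2$. Let $\mathcal F=\mathcal F(\rho,M,\ell,\bar r)$, with $\ell<1/2$, be the class of trends in (1.1) such that, for all $j$,

- $f_j$ is analytic and bounded by $M$ on $E_\rho(S_j)$;
- $|S_j|\ge\ell$ and $r_j\le\bar r$.

Every piecewise analytic trend belongs to some such class. In this section $f\in\mathcal F$ may vary with $n$, with $m$ and the orders held fixed, so the conclusions are uniform.

We work with the cumulative curve $X(x)=\int_0^xY_{\lceil ny\rceil}\,dy$. The methods apply to any observed right-continuous curve $X$ of bounded variation that satisfies the following condition.

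**Assumption 2.1.** There are a continuous function $\Gamma:[0,1]\to(0,\infty)$, a constant $c>0$ and, for each $n$ on a suitable probability space, a standard Brownian motion $B$ and a process $\xi_n$ with $\|\xi_n\|_\infty=O_p(1)$, such that
$$
\sup_{0\le x\le1}\Big|\sqrt n\Big\{X(x)-\int_0^xf\Big\}-\int_0^x\Gamma\,dB-\int_0^x\xi_n\Big|=O_p(n^{-c}).
$$

No independence between $\xi_n$ and $B$ is required. Section 3.1 verifies the assumption for the errors considered by JZS and for stochastic epidemics. Lower bounds are proved in the *Gaussian model*, which is (1.1) with i.i.d. $N(0,\Gamma^2)$ errors and constant $\Gamma$.

We fit polynomials with $K=K_n$ coefficients, where
$$
\sqrt n\,\rho^{-K}\to0\qquad\text{and}\qquad K\le(\log n)^2. \tag{2.1}
$$
Put $K_*=\log n/(2\log\rho)$. The optimal constants require $K/K_*\to1$, and hence knowledge of $\rho$. The choice $K=\lceil\log n\log\log n\rceil$ satisfies (2.1) for every $\rho$.

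Let $\phi_{i,I}$ be the Legendre polynomial of degree $i$, orthonormal on $I$. Define
$$
\hat a_i(I)=\int_I\phi_{i,I}\,dX,\qquad \hat f_I=\sum_{i<K}\hat a_i(I)\phi_{i,I},\qquad \lambda_I=K^2/|I|.
$$
Take a window $L$ to the left of a window $R$ and put $\Lambda=\lambda_L+\lambda_R$. Let $\pi_a(z)=\sum_{b\le a}\pi_{ab}z^b$ be the monic Legendre polynomial of degree $a$ on $[-\lambda_R,\lambda_L]$. For $a<K$, the contrast of order $a$ at $x$ is
$$
D_a(x;L,R)=\sum_{b=0}^a c_{ab}\,(\hat f_R-\hat f_L)^{(b)}(x),\qquad c_{ab}=\frac{b!}{a!}\pi_{ab}. \tag{2.2}
$$
This is the estimated jump in the $a$th derivative, adjusted for its correlation with the estimated jumps in the lower derivatives. When $L$ and $R$ meet at $x$, its asymptotic variance is $\Gamma(x)^2v_a(\Lambda)/n$, where
$$
v_a(\Lambda)=\frac{\Lambda^{2a+1}}{2a+1}\Big\{\frac{a!}{(2a)!}\Big\}^2 .
$$

The normalizer uses the next $K$ coefficients, in the spirit of Phillips (2005), and needs no further tuning parameter. Split $[0,1]$ into $K$ equal cells and compute $nK^{-1}\sum_{i=K}^{2K-1}\hat a_i(I)^2$ on each cell $I$. Let $\hat\Gamma(x)^2$ be the median of these values over three consecutive cells, one of which contains $x$. Since (2.2) is linear in the data, $D_a=\int G_a\,dX$ for a known function $G_a$. Set
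$$
T_a(x;L,R)=\frac{\sqrt n\,|D_a(x;L,R)|}{(\int G_a^2\hat\Gamma^2)^{1/2}}.
$$

To test $H_0:m=0$ against $H_a:m=1$, we use
$$
\mathcal T_n=\max_{a\le\bar r}\ \sup_{\ell\le k\le1-\ell}T_a(k;[0,k],[k,1]).
$$
Write $\Lambda_j(K)=K^2(|S_j|^{-1}+|S_{j+1}|^{-1})$, and measure the strength of a single change by
$$
\mathcal S_n(f)=\frac{\sqrt n\,|\Delta_1|}{\Gamma(\kappa_1)\,v_{r_1}(\Lambda_1(K_*))^{1/2}}.
$$

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$.*

*(i) Suppose Assumption 2.1 and (2.1) hold and $K/K_*\to1$. The test that rejects when $\mathcal T_n>(2+\varepsilon)\sqrt{\log K}$ has size tending to zero. Its power tends to one whenever $\mathcal S_n(f)\ge(2+2\varepsilon)\sqrt{\log\log n}$.*

*(ii) In the Gaussian model, fix $r\le\bar r$. Consider the alternatives in $\mathcal F$ with one change of order $r$ and $\mathcal S_n(f)\ge(2-\varepsilon)\sqrt{\log\log n}$. For any tests, the rejection probability at $f=0$ plus the largest type II error over these alternatives has limit inferior at least one.*

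### 2.2. Multiple change-point estimation

Let $\zeta_n=5\sqrt{\log K}$. For $w$ a positive multiple of $K^{-3}$ and $k\in[w,1-w]$, call the open interval $(k-w,k+w)$ *significant* if
$$
\max_{a<K}T_a(k;[k-w,k],[k,k+w])>\zeta_n.
$$
We apply the NOT rule to these intervals. The procedure uses none of $M$, $\ell$ and $\bar r$.

**Algorithm 1.**

1. List all significant intervals.
2. Select a shortest interval on the list and delete every interval that meets it.
3. Repeat step 2 until the list is empty.
4. Return the selected intervals, ordered from left to right, and their number $\hat m$.

**Theorem 2.2.** *Suppose Assumption 2.1 and (2.1) hold. There is a constant $C_0=C_0(\ell,\bar r)$ with the following property. If*
$$
|\Delta_j|\ge C_0\,\Gamma(\kappa_j)K^{2r_j+1}\sqrt{(\log K)/n}\qquad\text{for all } j,
$$
*then, with probability tending to one, $\hat m=m$ and the $j$th selected interval contains $\kappa_j$ and no other change-point. If the sizes are bounded away from zero, then with probability tending to one all selected intervals also have length $2K^{-3}$.*

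For $K\asymp\log n$, this signal condition is optimal up to its constant, by Theorem 2.1(ii). For $K=\lceil\log n\log\log n\rceil$, the algorithm is consistent for every fixed piecewise analytic trend. The next result shows that "analytic" cannot be replaced by "infinitely differentiable".

**Proposition 2.1.** *In the Gaussian model, suppose a sequence of tests has rejection probability tending to zero for every fixed $f\in C^\infty[0,1]$. Then its power is eventually at most $1/2$ against some fixed piecewise polynomial trend with one change-point.*

### 2.3. Efficient estimation of the dates

Let $k_j$ be the midpoint of the $j$th selected interval, and put
$$
\hat I_j=K^{-3}\big[\lfloor K^3k_j\rfloor-2,\ \lfloor K^3k_j\rfloor+3\big].
$$
Remove these intervals from $[0,1]$. Let $\hat L_j$ and $\hat R_j$ be the closures of the remaining stretches immediately to the left and right of $\hat I_j$. Estimate the order by
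$$
\hat r_j=\min\Big\{a:\ \min_{x\in\hat I_j}T_a(x;\hat L_j,\hat R_j)>\zeta_n\Big\}.
$$
If $\hat r_j\ge1$, let $\hat\kappa_j$ be the zero of $D_{\hat r_j-1}(\cdot\,;\hat L_j,\hat R_j)$ in $\hat I_j$, and let $\hat\Delta_j=D_{\hat r_j}(\hat\kappa_j;\hat L_j,\hat R_j)$. Quantities that are not well defined may be set arbitrarily. A zero-crossing estimator, based on a different statistic, is also used by Goldenshluger et al. (2006). Changes of order zero are level jumps, whose dating is classical, and we do not refine them.

Define
$$
s_j(K)=\frac{\Gamma(\kappa_j)\,v_{r_j-1}(\Lambda_j(K))^{1/2}}{\sqrt n\,|\Delta_j|},\qquad
\hat s_j=\frac{\hat\Gamma(\hat\kappa_j)\,v_{\hat r_j-1}(\lambda_{\hat L_j}+\lambda_{\hat R_j})^{1/2}}{\sqrt n\,|\hat\Delta_j|}.
$$
Then $s_j(K_*)$ is the quantity in (1.2).

**Theorem 2.3.** *Suppose Assumption 2.1 and (2.1) hold and the sizes $|\Delta_j|$ are bounded away from zero. With probability tending to one, $\hat m=m$ and $\hat r_j=r_j$ for all $j$. For each $j$ with $r_j\ge1$,*
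$$
\frac{\hat\kappa_j-\kappa_j}{s_j(K)}\overset{\mathcal D}{\longrightarrow}N(0,1)\qquad\text{and}\qquad \frac{\hat s_j}{s_j(K)}\overset{p}{\longrightarrow}1 .
$$

Hence $\hat\kappa_j\pm z_{1-\alpha/2}\hat s_j$ has asymptotic coverage $1-\alpha$. With $K=\lceil\log n\log\log n\rceil$ it involves no unknown quantity.

The lower bound on the sizes cannot be dropped. Moving a date by $n^{-1/(2r+1)}$ while keeping the pieces creates a very small level jump and is not consistently detectable; compare Lemma 2 of Yu et al. (2022).

For the efficiency bound, call $f\in\mathcal F$ *interior* if it belongs to $\mathcal F(\rho',M',\ell',\bar r)$ for some $\rho'>\rho$, $M'<M$ and $\ell'>\ell$. Let $\mathcal N_\varepsilon(f)$ consist of the trends in $\mathcal F$ with the same number and orders of changes as $f$, and with dates and sizes within $\varepsilon$ of those of $f$.

**Theorem 2.4.** *In the Gaussian model, let $f$ be a fixed interior trend with $r_j\ge1$. For every $\varepsilon>0$, all estimators $\tilde\kappa_n$ and every bounded, continuous, nondecreasing loss $\mathcal L\ge0$,*
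$$
\liminf_{n\to\infty}\ \sup_{\tilde f\in\mathcal N_\varepsilon(f)}\mathbb E_{\tilde f}\,\mathcal L\Big(\frac{|\tilde\kappa_n-\kappa_j(\tilde f)|}{s_j(K_*)}\Big)\ \ge\ \mathbb E\,\mathcal L(|N(0,1)|),
$$
*where $s_j(K_*)$ is evaluated at $f$.*

By Theorem 2.3, the estimator $\hat\kappa_j$ with $K/K_*\to1$ attains this bound as $\varepsilon\to0$.

Setting $m=r_1=1$ and $K=2$ formally in $s_1(K)^2$ gives $4\Gamma^2/\{n\Delta_1^2\kappa_1(1-\kappa_1)\}$. This is the known variance for a broken line (Perron and Zhu, 2005). For a kink, not knowing the shape of the pieces therefore multiplies the standard error by $\log n/(4\log\rho)$.

## 3. Analysis for cumulative counts from epidemic models

### 3.1. Compartmental models

Consider an SEIR model with $d\ge1$ latent stages:
$$
z_S'=-\beta z_Sz_I,\quad z_1'=\beta z_Sz_I-\gamma_1z_1,\quad z_i'=\gamma_{i-1}z_{i-1}-\gamma_iz_i\ \ (2\le i\le d),\quad z_I'=\gamma_dz_d-\gamma_Iz_I .
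$$
All rates and initial proportions are positive, and $\beta$ is piecewise constant. A case is recorded on leaving the last latent stage, so the incidence is $f=\gamma_dz_d$.

Solutions of analytic differential equations are analytic, so $f$ is piecewise analytic. Differentiating along the chain shows that a jump of $\beta$ from $\beta_-$ to $\beta_+$ at $\kappa$ is a change of order $d$ and size
$$
\gamma_1\cdots\gamma_d\,(\beta_+-\beta_-)\,z_S(\kappa)z_I(\kappa).
$$
In the log cumulative curve it has order $d+1$. In either case the change-point is the intervention date itself, with no lag.

**Proposition 3.1.** *Assumption 2.1 holds in the following cases.*

*(i) In model (1.1), the errors satisfy Assumption 2.1 of JZS. That is, they are stationary and centered, with finite fourth moment and long-run variance $\Gamma^2>0$. They form either a linear process with i.i.d. innovations and coefficients satisfying $\sum_i i|c_i|<\infty$, or a causal process that is geometrically moment contracting in $L^4$.*

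*(ii) $nX(x)$ is the number of cases recorded by time $x$ in the Markov jump version of the SEIR model above, with population $n$ and initial proportions within $O(1/n)$ of their limits. Here $\Gamma=\sqrt f$.*

Theorem 2.3 thus gives valid intervals for the intervention dates from a single cumulative case curve, without knowledge of the number of stages or of any rate.

### 3.2. Unknown reporting delays

Reporting delays are often modeled by gamma distributions with non-integer shape. These produce singularities of non-integer order. We now let $f$ be a fixed function that is real analytic at every point of $[0,1]$ except $\kappa_1,\dots,\kappa_m\in(0,1)$. Near $\kappa_j$ we assume
$$
f(x)=a_j(x)+(x-\kappa_j)^{\nu_j}b_j(x)\,1\{x>\kappa_j\},\qquad b_j(\kappa_j)\ne0, \tag{3.1}
$$
where $a_j$ and $b_j$ are analytic and $\nu_j\ge0$ is an unknown real number.

**Proposition 3.2.** *Let the incidence $\iota$ be piecewise analytic on $[x_0,1]$, where $x_0<0$, with changes of orders $r_j$ at $\kappa_j\in(0,1)$. Let the delay density be $p(t)=t^{\alpha-1}p_0(t)$, where $\alpha>0$, $p_0$ is real analytic on $[0,\infty)$ and $p_0(0)>0$. Then the reported incidence $f(x)=\int_{x_0}^x\iota(y)p(x-y)\,dy$ has the above form, with the same dates and $\nu_j=r_j+\alpha$.*

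This covers gamma and phase-type delays and their convolutions. It excludes lognormal delays. It also excludes a fixed dead time, which would make the dates unidentifiable.

Near a change-point, the cumulative trend $F(x)=\int_0^xf$ is an analytic function $A$ plus an excess $\Psi$ that starts at $\kappa_j$. Whatever the value of $\nu_j$, the ratio $\Psi/\Psi'$ extends analytically to $\kappa_j$ and has a simple zero there, with slope $1/(\nu_j+1)$. The same ratio underlies the method of Schröder (1870) for multiple roots.

Let $K=\lceil\log n\rceil$ and $h=K^{-6}$. Let $\Pi_I$ be the $L^2(I)$ projection on polynomials of degree less than $K$.

**Algorithm 2.**

1. Flag each interval $I=[ih,(i+3)h]\subset[0,1]$, $i\in\mathbb Z$, for which $\sup_I|X-\Pi_IX|>e^{-\sqrt K}$. Link flagged intervals less than $1/K$ apart, and let $\hat m$ be the number of groups.
2. For each group, pick a point $k$ in one of its intervals. Put $\hat A=\Pi_{[k-K^{-1},\,k-K^{-5}]}X$.
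3. On $W=[k+K^{-5},k+K^{-3}]$, compute
$$
\hat H(x)=\frac{X(x)-\hat A(x)}{(\Pi_{[x,x+h]}X)'(x)-\hat A'(x)}.
$$
4. Let $\hat\kappa$ be the zero of $\Pi_W\hat H$ in $[k-K^{-5},k+K^{-5}]$, and put $\hat\nu=1/(\Pi_W\hat H)'(\hat\kappa)-1$.

**Theorem 3.1.** *Suppose $f$ is as in (3.1) and $\|X-F\|_\infty=O_p(n^{-\gamma})$ for some unknown $\gamma\in(0,1]$. Then $\mathbb P(\hat m=m)\to1$ and*
$$
|\hat\kappa_j-\kappa_j|+|\hat\nu_j-\nu_j|=O_p\big(n^{-\gamma}(\log n)^{5\nu_j+12}\big),\qquad j=1,\dots,m.
$$

Nothing else is assumed about the noise, so long memory and heavy tails are allowed. Under Assumption 2.1 we have $\gamma=1/2$. The same holds when i.i.d. reporting delays are added to the epidemic of Proposition 3.1(ii). Indeed, given the epidemic, the reporting times are independent, so their normalized counting process is uniformly within $O_p(n^{-1/2})$ of its conditional mean.

For $\nu_j\ge1$, the power $n^{-1/2}$ cannot be improved in the Gaussian model even if only the date is unknown. If $f$ is Lipschitz in $\kappa$, as it is for $(x-\kappa)_+^\nu$ and for the SEIR incidence, then the Kullback–Leibler divergence between two dates is $O(n|\kappa-\kappa'|^2)$. We do not claim that the power of the logarithm in Theorem 3.1 is sharp.

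## Appendix A. Proofs

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $\|\cdot\|_1$ for the $L^1$ norm. Constants $c,C>0$ do not depend on $n$. The proofs use Lemmas A.1–A.4, which are stated and proved at the end.

Define
$$
g_{I,b,x}=1_I\sum_{i<K}\phi_{i,I}^{(b)}(x)\phi_{i,I},\qquad h_b=g_{R,b,x}-g_{L,b,x}.
$$
Then $\langle g_{I,b,x},Q\rangle=Q^{(b)}(x)$ for every polynomial $Q$ of degree less than $K$. Consequently, if $Q$ equals such polynomials $Q_-$ on $L$ and $Q_+$ on $R$, then
$$
\langle h_b,Q\rangle=(Q_+-Q_-)^{(b)}(x). \tag{A.1}
$$
We have $G_a=\sum_{b\le a}c_{ab}h_b$ with $c_{aa}=1$. Since the zeros of $\pi_a$ lie in $[-\lambda_R,\lambda_L]$, we also have $|c_{ab}|\le C\Lambda^{a-b}$ for fixed $a$. Let $U_a$ be the unit vector obtained from $h_a$ by Gram–Schmidt orthogonalization against $h_0,\dots,h_{a-1}$.

Let $P_j$ be the polynomial of Lemma A.2 for $f_j$ on $S_j$, and let $P=P_j$ on $S_j$. Put $Z(G)=\int G\Gamma\,dB/\|G\Gamma\|$, which is standard normal. By Lemma A.3, uniformly over windows of length at least $K^{-3}$ and over $a<K$,
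$$
T_a=\{1+o_p(1)\}\,\Big|\frac{\sqrt n\langle G_a,P\rangle}{\|G_a\Gamma\|}+Z(G_a)+O_p(1)\Big|. \tag{A.2}
$$
If $L\cup R$ lies in one segment, then $\langle G_a,P\rangle=0$ by (A.1). If $L\subset S_j$, $R\subset S_{j+1}$, $x=\kappa_j$ and $a\le r_j$, then (A.1) and Lemma A.2 give
$$
\langle G_a,P\rangle=\Delta_j1\{a=r_j\}+O(\Lambda^a\rho^{-K}). \tag{A.3}
$$
If these windows are also nonrandom and meet at $\kappa_j$, then (2.1) and Lemma A.1(iv) yield
$$
T_{r_j}(\kappa_j;L,R)=\{1+o_p(1)\}\frac{\sqrt n\,|\Delta_j|}{\Gamma(\kappa_j)v_{r_j}(\Lambda)^{1/2}}+O_p(1). \tag{A.4}
$$

In the Gaussian model, put $\sigma=\Gamma/\sqrt n$ and let $\|\cdot\|_n$ be the empirical $L^2$ norm on the design points. Consider piecewise polynomials of bounded $L^2$ norm and degree $O(K)$, on segments whose lengths are bounded below. Their empirical and $L^2$ inner products differ by $O(K^C/n)$, by the total variation bound in the proof of Lemma A.3.

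**Proof of Theorem 2.1.** (i) The power statement follows from (A.4), because $K/K_*\to1$ and $\log K\sim\log\log n$.

For the size, fix $a\le\bar r$ and write $G^k$ for $G_a$ at the split $k$. For $0<k'-k\le cK^{-2}$, parts (i) and (ii) of Lemma A.1 give
$$
\begin{aligned}
\|g_{[0,k],b,k}-g_{[0,k'],b,k'}\|&\le\|g_{[0,k],b,k}-g_{[0,k'],b,k}\|+\int_k^{k'}\|g_{[0,k'],b+1,x}\|\,dx\\
&\le CK^{2b+1}\{K^2(k'-k)\}^{1/2}.
\end{aligned}
$$
The right windows satisfy the same bound. Moreover, $c_{ab}$ is $K^{2(a-b)}$ times a fixed smooth function of $k\in[\ell,1-\ell]$, and $\|G^k\Gamma\|\asymp K^{2a+1}$. Therefore
$$
\mathbb E\{Z(G^k)-Z(G^{k'})\}^2\le CK^2|k-k'|.
$$
Lemma A.4 gives $\sup_k|Z(G^k)|\le2\sqrt{\log K}+O_p(1)$, and (A.2) completes the proof.

(ii) Fix a small $\eta>0$. In this part take $K=\lfloor(1-\eta)K_*\rfloor$ and $q=\lceil K^{1-\eta}\rceil$. Choose $N\asymp q^2$ points $k_i\in[\ell,1-\ell]$ that are more than $4/q^2$ apart. Let $U^i$ be $U_r$ for the windows $[0,k_i]$ and $[k_i,1]$ at $x=k_i$. Put
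$$
f^i=\mu\sigma U^i/\|U^i\|_n,\qquad \mu=(2-3\eta)\sqrt{\log K}.
$$
By (A.1) and Lemma A.1(iv), $f^i$ has one change, of order exactly $r$, and
$$
\mathcal S_n(f^i)=\mu(1-\eta)^{2r+1}\{1+o(1)\}.
$$
This exceeds $(2-\varepsilon)\sqrt{\log\log n}$ if $\eta$ is small. By Lemma A.1(i) and (A.6) below, the pieces of $f^i$ are bounded on their ellipses by $C\mu\sigma K\rho^K=n^{-\eta/2+o(1)}$. Hence $f^i\in\mathcal F$ for large $n$.

We use a truncation argument of the kind in Dümbgen and Spokoiny (2001). Under $f=0$, the likelihood ratio of $f^i$ is $\mathsf L_i=\exp(\mu Z_i-\mu^2/2)$, where the $Z_i$ are jointly Gaussian and standard normal. By Lemma A.1(iv), their pairwise correlations are $O(\sqrt{q/K})=o(\mu^{-2})$. Let $\tilde{\mathsf L}_i=\mathsf L_i1\{Z_i\le\mu+\sqrt\mu\}$. Then
$$
\mathbb E\tilde{\mathsf L}_i=\Phi(\sqrt\mu)\to1,\qquad
\mathbb E\tilde{\mathsf L}_i^2\le e^{\mu^2/2+\mu^{3/2}}=o(N),\qquad
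\max_{i\ne i'}\mathbb E\tilde{\mathsf L}_i\tilde{\mathsf L}_{i'}\le1+o(1).
$$
The middle relation holds because $(2-3\eta)^2/2<2-2\eta$. Thus $N^{-1}\sum_i\tilde{\mathsf L}_i\to1$ in $L^2$, and so $N^{-1}\sum_i\mathsf L_i\to1$ in $L^1$. The total variation distance between the null law and the uniform mixture of the alternatives tends to zero. ∎

**Proof of Theorem 2.2.** There are at most $K^4$ pairs $(w,a)$. For each pair, the weight functions $G^k$ are translates of one function $G$. The bounds in the proof of Lemma A.3 give
$$
\|G^k-G^{k'}\|^2\le2\|G\|_\infty\,\mathrm{TV}(G)\,|k-k'|\le CK^6\|G\|^2|k-k'|.
$$
By Lemma A.4 and a union bound, all the variables $|Z(G^k)|$ are at most $\sqrt{21\log K}$ with probability tending to one. By (A.2), every significant interval then contains a change-point, with probability tending to one.

Take a grid width $w\in[\ell/8,\ell/4]$, so that $\Lambda\le16K^2/\ell$. If $C_0$ is large, (A.4) shows that all the intervals $I_j=(\kappa_j-w,\kappa_j+w)$ are significant with probability tending to one.

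Work on these two events. The interval $I_j$ is deleted by a selected interval $I'$ that meets it and is no longer than it. Any change-point in $I'$ is within $3w<\ell$ of $\kappa_j$, so it equals $\kappa_j$. Hence every $\kappa_j$ lies in a selected interval that contains no other change-point. The selected intervals are disjoint and each contains a change-point, so $\hat m=m$.

If the sizes are bounded away from zero, (A.4) allows $w=K^{-3}$ in this argument. ∎

**Proof of Proposition 2.1.** We use a category argument, in the spirit of Dembo and Peres (1994). For tests $\varphi_n$, the map $f\mapsto\mathbb E_f\varphi_n$ is continuous under uniform convergence. The sets
$$
\{f\in C^\infty[0,1]:\ \mathbb E_f\varphi_n\le1/2\text{ for all }n\ge N\},\qquad N\ge1,
$$
are therefore closed, and they cover the Fréchet space $C^\infty[0,1]$. By Baire's theorem, one of them contains a set $\{f\in C^\infty:\|f-p\|_{C^q}<\eta\}$. Since polynomials are dense, we may take $p$ to be a polynomial. For small $\epsilon>0$, the function $p+\epsilon(x-1/2)_+^{q+1}$ is a $C^q$ limit of members of this set. The power against it is thus at most $1/2$ for all $n\ge N$. ∎

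**Proof of Theorem 2.3.** Drop the index $j$ and put $J=f_{j+1}-f_j$. By Theorem 2.2, with probability tending to one, each selected midpoint is within $K^{-3}$ of its change-point. The triple $(\hat I,\hat L,\hat R)$ then takes one of at most 27 nonrandom values $(I,L,R)$.

For each such value, $\kappa\in I$ is at distance at least $K^{-3}$ from the ends of $I$. Also, $L\subset S_j$ and $R\subset S_{j+1}$ omit only a length $O(K^{-3})$. We argue for each value separately, with a leading term common to all of them.

*Step 1: the contrasts at $\kappa$.* Let $a<r$, and let $G_a^*$ be the weight function at $\kappa$ for the windows $S_j$ and $S_{j+1}$. Lemma A.1(ii) and the smoothness of $c_{ab}$ in the window lengths give $\|G_a-G_a^*\|=o(\|G_a^*\|)$. By Lemma A.1(iv), it follows that $\|G_a\|_1=o(\|G_a^*\|)$. Lemma A.3 and (A.3) now yield
$$
\frac{\sqrt n\,D_a(\kappa;L,R)}{\Gamma(\kappa)\,v_a(\Lambda_j(K))^{1/2}}=Z(G_a^*)+o_p(1). \tag{A.5}
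$$
In particular $T_a(\kappa;L,R)=O_p(1)$. Since $\zeta_n\to\infty$, no order $a<r$ is selected, with probability tending to one.

*Step 2: the contrasts on $I$.* Lemma A.3 gives $\|\hat f_L-P_j\|_{L^2(L)}=O_p(\sqrt{K/n})$, and similarly on $R$. By Lemmas A.1(i) and A.2, for each $b\le r$,
$$
\sup_I\big|(\hat f_R-\hat f_L)^{(b)}-J^{(b)}\big|=O_p(K^Cn^{-1/2}).
$$
Cauchy's estimates bound $J^{(r+1)}$ near $\kappa$, uniformly over $\mathcal F$. On $I$ we therefore have $J^{(r)}=\Delta+O(K^{-3})$, and $J^{(b)}=O(K^{-3(r-b)})$ for $b<r$. Since $|c_{ab}|\le CK^{2(a-b)}$,
$$
\sup_I|D_r-\Delta|+\sup_I|D_{r-1}'-\Delta|=o_p(1),
$$
where the second term is omitted if $r=0$. Also $\|G_r\|\le CK^{2r+1}$ for $x\in I$. Hence $\min_IT_r\ge c\sqrt nK^{-2r-1}>\zeta_n$, and so $\hat r=r$, with probability tending to one.

*Step 3: the zero.* Let $r\ge1$. By Step 2, $D_{r-1}$ is strictly monotone on $I$ with probability tending to one. By (A.5), $D_{r-1}(\kappa)=o_p(K^{-3})$. It therefore has a unique zero in $I$, and
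$$
\hat\kappa-\kappa=-\frac{D_{r-1}(\kappa)}{\Delta+o_p(1)}=-\operatorname{sign}(\Delta)\,s_j(K)\{Z(G_{r-1}^*)+o_p(1)\}.
$$
The standard normal variable $Z(G_{r-1}^*)$ is the same for all the triples, which proves the limit law. The claim on $\hat s_j$ follows from Step 2 and Lemma A.3. ∎

**Proof of Theorem 2.4.** As in efficiency bounds for analytic functions without change-points (Golubev, Levit and Tsybakov, 1996), we construct a least favorable one-dimensional submodel. Fix a small $\eta>0$ and take $K=\lfloor(1-\eta)K_*\rfloor$. Put
$$
r=r_j,\qquad \kappa=\kappa_j,\qquad J=f_{j+1}-f_j,\qquad \delta=s_j(K)=n^{-1/2+o(1)}.
$$
Define $h_b$ and $U_{r-1}$ at $\kappa$ with the windows $S_j$ and $S_{j+1}$. Let
$$
\chi(x)=\Big\{\frac{(x-\kappa_{j-1})(\kappa_{j+1}-x)}{|S_j||S_{j+1}|}\Big\}^{\bar r+1},
$$
so that $\chi(\kappa)=1$. For fixed $\theta\in\mathbb R$, put $\kappa^\theta=\kappa+\theta\delta$.

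*Step 1: construction.* We seek $Q=\sum_{b<r}\alpha_bK^{-2b-1}h_b$ whose polynomial pieces $Q_-$ and $Q_+$ satisfy
$$
(Q_+-Q_-)^{(a)}(\kappa^\theta)=-(J/\chi)^{(a)}(\kappa^\theta),\qquad 0\le a<r.
$$
The right side equals $-\Delta_j\theta\delta\,1\{a=r-1\}+O(\delta^2)$.

Divide the $a$th equation by $K^{2a+1}$. By (A.1) and Lemma A.1(i), the coefficient matrix differs by $O(K^2\delta)$ from the Gram matrix of the functions $K^{-2b-1}h_b$. That Gram matrix is uniformly positive definite by Lemma A.1(iv), so the system has a unique solution.

The jumps of the derivatives of $U_{r-1}$ at $\kappa$ vanish below order $r-1$. The jump of order $r-1$ is $v_{r-1}(\Lambda_j(K))^{1/2}\{1+o(1)\}$. Comparing these values with the right side gives
$$
\|Q+\operatorname{sign}(\Delta_j)\,\theta\sigma U_{r-1}\|=o(\sigma).
$$
Let $f^\theta$ equal $f_j+\chi Q_-$ on $(\kappa_{j-1},\kappa^\theta]$, equal $f_{j+1}+\chi Q_+$ on $(\kappa^\theta,\kappa_{j+1}]$, and equal $f$ elsewhere.

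*Step 2: membership.* By construction, the change at $\kappa^\theta$ has order $r$ and size $\Delta_j+o(1)$. The other orders and sizes are unchanged, because $\chi$ vanishes to order $\bar r+1$ at $\kappa_{j\pm1}$.

Choose $\rho''\in(\rho,\rho')$ with $(1-\eta)\log\rho''<\log\rho$. For large $n$, the $\rho$-ellipses of the new segments lie inside the $\rho''$-ellipses of the old ones. By (A.6), $|\chi Q_\pm|\le C\sigma K(\rho'')^K\to0$ there. Thus $f^\theta\in\mathcal N_\varepsilon(f)$ for large $n$.

*Step 3: local asymptotic normality.* There are at most $n^{1/2+o(1)}$ design points between $\kappa$ and $\kappa^\theta$. At these points $|f^\theta-f|\le n^{-1/2+o(1)}$, because $r\ge1$. They contribute $o(\sigma)$ to $\|f^\theta-f\|_n$.

Elsewhere $f^\theta-f=\chi Q$. The concentration bound of Lemma A.1(iv) gives $\|(\chi-1)U_{r-1}\|\to0$. Hence
$$
\|f^\theta-f+\operatorname{sign}(\Delta_j)\,\theta\sigma U_{r-1}\|_n=o(\sigma).
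$$
Under $f$, the log-likelihood ratio of $f^\theta$ is therefore $\theta Z_n-\theta^2/2+o_p(1)$. Here $Z_n$ is standard normal and does not depend on $\theta$.

We apply the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such experiments and any estimators $\tilde\theta_n$, it states that
$$
\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}\mathbb E_\theta\,\mathcal L(t|\tilde\theta_n-\theta|)\ge\mathbb E\,\mathcal L(t|N(0,1)|),\qquad t>0.
$$
Take $\tilde\theta_n=(\tilde\kappa_n-\kappa)/\delta$ and any $t<(1-\eta)^{2r-1}=\lim\delta/s_j(K_*)$. Letting $\eta\to0$ and $t\to1$ proves the theorem. ∎

**Proof of Proposition 3.1.** (i) Under either condition there is a Brownian motion $W$ such that
$$
\max_{k\le n}\Big|\sum_{t\le k}u_t-\Gamma W(k)\Big|=O_p(n^{1/4}\log n).
$$
For geometrically moment contracting errors, this follows from Berkes, Liu and Wu (2014). For a linear process, write $u_t=(\sum_ic_i)e_t+\tilde u_{t-1}-\tilde u_t$, where $\tilde u_t$ is stationary with finite fourth moment. Then $\max_{t\le n}|\tilde u_t|=O_p(n^{1/4})$, and the approximation of Komlós, Major and Tusnády (1976) applies to the $e_t$.

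Discretizing $f$ changes $X$ by $O(1/n)$. Interpolating $W$ between integers changes it by $O_p(\sqrt{\log n})$. The assumption follows with $\xi_n=0$.

(ii) We use the representation of Kurtz (1978), in which each transition count is a unit Poisson process evaluated at its integrated intensity. The rates are bounded and Lipschitz in the proportions. By the inequalities of Doob and Gronwall, the proportions are uniformly within $O_p(n^{-1/2})$ of $z$. Hence
$$
nX(x)=\mathsf N\Big(n\int_0^x(f+n^{-1/2}\xi_n)\Big),
$$
where $\mathsf N$ is a unit Poisson process and $\|\xi_n\|_\infty=O_p(1)$.

The Komlós–Major–Tusnády approximation gives $\sup_{t\le Cn}|\mathsf N(t)-t-W(t)|=O_p(\log n)$. Replacing the argument of $W$ by $n\int_0^xf$ moves that argument by $O_p(\sqrt n)$, which changes $W$ by $O_p(n^{1/4}\sqrt{\log n})$. Finally, $n^{-1/2}W(n\int_0^xf)=\int_0^x\sqrt f\,dB$ for a standard Brownian motion $B$, and $f$ is continuous and positive. ∎

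**Proof of Proposition 3.2.** Fix $x^*\in[0,1]$. Choose $y^*<x^*$ so that $\iota$ equals one piece $\iota_j$ on $(y^*,x^*)$. The integral over $[x_0,y^*]$ is analytic in $x$ near $x^*$. So is
$$
\int_{y^*}^x\iota_j(y)p(x-y)\,dy=(x-y^*)^\alpha\int_0^1s^{\alpha-1}p_0(s(x-y^*))\,\iota_j(x-s(x-y^*))\,ds.
$$
These two terms make up $f$ near $x^*$ unless $x^*=\kappa_j$.

In that case, write $\iota_{j+1}(y)-\iota_j(y)=(y-\kappa_j)^{r_j}J_0(y)$ with $J_0(\kappa_j)\neq0$. For $x>\kappa_j$ there is the additional term
$$
(x-\kappa_j)^{r_j+\alpha}\int_0^1s^{\alpha-1}(1-s)^{r_j}p_0(s(x-\kappa_j))\,J_0(x-s(x-\kappa_j))\,ds.
$$
The integral is analytic in $x$ and nonzero at $\kappa_j$. ∎

**Proof of Theorem 3.1.** It suffices to argue deterministically on the event $\|X-F\|_\infty\le\eta$, where $\eta=C_1n^{-\gamma}$ and $C_1\ge1$ is fixed. Note that $3^{-K}\le\eta$.

Near a change-point $\kappa$ of order $\nu$, integration of (3.1) gives
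$$
F=A+\Psi1\{x>\kappa\},\qquad \Psi(x)=(x-\kappa)^{\nu+1}\psi(x),
$$
where $A$ and $\psi$ are analytic and $\psi(\kappa)\ne0$.

The ellipse $E_3(I)$ extends $|I|/3$ beyond the ends of $I$. By compactness, $F$ is analytic and uniformly bounded on $E_3(I)$ for all sufficiently short intervals $I$ whose distance from the change-points is at least $|I|$. We use Lemma A.2 with $\rho=3$.

*Step 1: flagging.* Let $I$ be an interval from step 1 of the algorithm. If it is at distance at least $3h$ from the change-points, then $\sup_I|X-\Pi_IX|\le CK\eta$, so it is not flagged.

Now suppose its middle third contains $\kappa$, and put $\tau=\sup_I|F-\Pi_IX|$. On $[\kappa-h,\kappa]$, the polynomial $\Pi_IX$ is within $\tau$ of $A$. At $x=\kappa+h/K^2$, Lemma A.2 gives $|\Pi_IX(x)-A(x)|\le CK(\tau+\eta)$. Therefore
$$
cK^{-8(\nu+1)}\le|\Psi(x)|\le CK(\tau+\eta).
$$
It follows that $\tau-\eta>e^{-\sqrt K}$ for large $n$, so $I$ is flagged. Hence $\hat m=m$, and the point $k$ chosen in the group near $\kappa$ satisfies $|k-\kappa|\le6h$.

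*Step 2: the ratio.* The window defining $\hat A$ lies to the left of $\kappa$ and has length of order $K^{-1}$. Every point of $W$ is within $2K^{-3}$ of it. Lemma A.2 gives, uniformly on $W$,
$$
|\hat A-A|\le CK\eta,\qquad|\hat A'-A'|\le CK^4\eta,\qquad|(\Pi_{[x,x+h]}X)'(x)-F'(x)|\le CK^9\eta.
$$
The function
$$
H=\frac{\Psi}{\Psi'}=\frac{(x-\kappa)\psi}{(\nu+1)\psi+(x-\kappa)\psi'}
$$
is analytic in a fixed disc around $\kappa$, with $H(\kappa)=0$ and $H'(\kappa)=1/(\nu+1)$. On $W$ we have $|\Psi'|\ge cK^{-5\nu}$ and $|H|\le CK^{-3}$. Hence
$$
\sup_W|\hat H-H|\le CK^{5\nu}(K\eta+K^{-3}K^9\eta)\le CK^{5\nu+6}\eta.
$$

*Step 3: the zero.* The interval $[k-K^{-5},k+K^{-5}]$ lies within $C|W|/K^2$ of $W$ and contains $\kappa$ in its middle half. On this interval, Lemma A.2 gives
$$
|\Pi_W\hat H-H|\le CK^{5\nu+7}\eta,\qquad|(\Pi_W\hat H)'-H'|\le CK^{5\nu+12}\eta.
$$
Thus $\Pi_W\hat H$ is increasing there and has a unique zero, which is within $CK^{5\nu+7}\eta$ of $\kappa$. Its slope at that zero is within $CK^{5\nu+12}\eta$ of $1/(\nu+1)$. ∎

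**Lemma A.1.** *Let $I\subset[0,1]$ be an interval. The constants in (iii) and (iv) may depend on the fixed orders $a$ and $b$.*

*(i) For all $b$ and $x$, $\|g_{I,b,x}\|\le\lambda_I^{b+1/2}\exp\{\lambda_I\operatorname{dist}(x,I)\}$.*

*(ii) If $I'\subset I$ and $\delta=\lambda_I|I\setminus I'|\le1/2$, then $\|g_{I',b,x}-g_{I,b,x}\|^2\le2\delta\|g_{I,b,x}\|^2$.*

*(iii) If $x$ is an end of $I$, $g=g_{I,b,x}$ and $q$ is an integer in $[1,K]$, then $\int_{|y-x|>2/q^2}g^2\le C(q/K)\|g\|^2$.*

*(iv) Let $L$ and $R$ meet at $x$. For large $K$, the Gram matrix of $\Lambda^{-b-1/2}h_b$, $b\le a$, is uniformly bounded and uniformly positive definite. Both $\|G_a\|^2$ and $\langle h_a,U_a\rangle^2$ equal $v_a(\Lambda)\{1+O(1/K)\}$. The bound in (iii) holds for $G_a$ and $U_a$. Moreover, $\|G_a\Gamma\|=\Gamma(x)\|G_a\|\{1+o(1)\}$ and $\|G_a\|_1=o(\|G_a\|)$.*

**Proof.** (i) Every derivative of a Legendre polynomial attains its largest modulus on $I$ at the ends. For $i\ge b$, the value at the right end is
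$$
\phi_{i,I}^{(b)}=\Big(\frac{2i+1}{|I|}\Big)^{1/2}\frac{(i+b)!}{|I|^b\,b!\,(i-b)!},
$$
and the value at the left end is $(-1)^{i+b}$ times this. For $i<K$ we have $(i+b)!/(i-b)!\le\{i(i+1)\}^b\le K^{2b}$. Since $\sum_{i<K}(2i+1)=K^2$, the claim holds for $x\in I$. Taylor expansion at the nearest end gives the general case.

(ii) By (i), a polynomial $Q$ of degree less than $K$ satisfies $\sup_IQ^2\le\lambda_I\int_IQ^2$. Hence $\int_{I'}Q^2\ge(1-\delta)\int_IQ^2$.

Write $g$ and $g'$ for the functions on $I$ and $I'$. Their norms are the norms of the functional $Q\mapsto Q^{(b)}(x)$ with respect to $L^2(I)$ and $L^2(I')$. Therefore $\|g'\|^2\le\|g\|^2/(1-\delta)$. The reproducing property gives $\langle g',g\rangle=\|g\|^2$, so $\|g'-g\|^2=\|g'\|^2-\|g\|^2\le2\delta\|g\|^2$.

(iii) Summing the endpoint formula gives
$$
\langle g_{I,a,x},g_{I,b,x}\rangle=(\pm1)^{a+b}\frac{\lambda_I^{a+b+1}}{a!\,b!\,(a+b+1)}\{1+O(1/K)\},
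$$
with the minus sign at the left end. By scaling and reflection, assume $I=[0,1]$ and $x=0$.

The Fejér polynomial defined by $V(\sin^2t)=\sin^2(qt)/(q\sin t)^2$ has degree $q-1$. It satisfies $V(0)=1$ and $0\le V(y)\le\min\{1,1/(q^2y)\}$. Markov's inequality gives $|V^{(i)}(0)|\le(2q^2)^i$. Also, $g^{(b)}(0)=\|g\|^2$ and $g^{(b-i)}(0)=O(K^{-2i}\|g\|^2)$. Leibniz's rule then gives
$$
(Vg)^{(b)}(0)=\|g\|^2\{1+O(q^2/K^2)\}.
$$
The polynomial $Vg$ has degree less than $K+q$. The reproducing property with $K+q$ in place of $K$ gives
$$
|(Vg)^{(b)}(0)|\le\|Vg\|\,\|g\|\{1+O(q/K)\}.
$$
Hence $\int(1-V^2)g^2\le C(q/K)\|g\|^2$. The claim follows because $1-V^2\ge3/4$ for $y\ge2/q^2$.

(iv) Adding the formulas for the two windows gives
$$
\langle h_a,h_b\rangle=\int_{-\lambda_R}^{\lambda_L}\frac{z^a}{a!}\frac{z^b}{b!}\,dz+O(\Lambda^{a+b+1}/K).
$$
After scaling by $\Lambda$, the main term is a moment matrix on a unit interval containing zero. Such matrices are uniformly bounded and uniformly positive definite.

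Under this correspondence, $G_a$ maps to $\pi_a/a!$, which is the residual of $z^a/a!$ on the lower powers. Its squared norm is
$$
\frac{\Lambda^{2a+1}}{(2a+1)\binom{2a}{a}^2(a!)^2}=v_a(\Lambda).
$$
This proves both norm formulas.

Both $G_a/\|G_a\|$ and $U_a$ are combinations, with bounded coefficients, of the normalized functions in (iii). They therefore inherit its bound. The last two claims follow by taking $q=\lceil\sqrt K\rceil$ and using the continuity of $\Gamma$ and the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *Let $\varphi$ be analytic and bounded by $M$ on $E_\rho(I)$, and fix $b$ and $c_1$. For large $K$ there is a polynomial $P$ of degree less than $K$, not depending on $b$, such that*
$$
|(\varphi-P)^{(b)}(x)|\le CM\lambda_I^b\rho^{-K}\qquad\text{whenever }\operatorname{dist}(x,I)\le c_1/\lambda_I.
$$
*If $\sup_I|\tilde\varphi-\varphi|\le\eta$, then for the same $x$,*
$$
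|(\Pi_I\tilde\varphi-\varphi)^{(b)}(x)|\le CK\lambda_I^b(\eta+M\rho^{-K}).
$$
*Here $C$ depends only on $b$, $c_1$ and $\rho$.*

**Proof.** The $i$th Chebyshev coefficient of $\varphi$ on $I$ is at most $2M\rho^{-i}$ in modulus (Trefethen, 2013, Theorem 8.1). Let $P$ be the Chebyshev series truncated to $i<K$. By Markov's inequality, the $b$th derivative of the $i$th Chebyshev polynomial is bounded on $I$ by $(2i^2/|I|)^b$. Bernstein's growth inequality states that
$$
\sup_{E_\varrho(I)}|Q|\le\varrho^{\deg Q}\sup_I|Q|\qquad\text{for every polynomial }Q. \tag{A.6}
$$
The point $x$ lies in $E_\varrho(I)$ with $\varrho=1+C/K$. Summing over $i\ge K$ proves the first bound.

For the second, $\Pi_I\tilde\varphi-P=\Pi_I(\tilde\varphi-P)$ has $L^2(I)$ norm at most $|I|^{1/2}(\eta+CM\rho^{-K})$. Now apply Lemma A.1(i). ∎

**Lemma A.3.** *Suppose Assumption 2.1 and (2.1) hold. Let $G$ be a polynomial of degree less than $2K$ on each of at most two intervals of length at least $K^{-3}$, and zero elsewhere. Uniformly over such $G$,*
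$$
\Big|\sqrt n\Big(\int G\,dX-\langle G,P\rangle\Big)-\int G\Gamma\,dB\Big|\le O_p(1)\|G\|_1+o_p(1)\|G\|.
$$
*Moreover, $\|\hat\Gamma/\Gamma-1\|_\infty=o_p(1)$.*

**Proof.** Lemma A.1(i), with $2K$ in place of $K$, gives $\|G\|_\infty\le2K^{5/2}\|G\|$. Since $G$ has $O(K)$ monotone stretches, its total variation, including jumps, satisfies $\mathrm{TV}(G)\le CK\|G\|_\infty$. All the integrals may thus be defined pathwise by integration by parts.

The remainder in Assumption 2.1 contributes $O_p(n^{-c})\mathrm{TV}(G)=o_p(\|G\|)$. The process $\xi_n$ contributes at most $\|\xi_n\|_\infty\|G\|_1$. Replacing $f$ by $P$ costs at most $C\sqrt n\rho^{-K}\|G\|$. This proves the first claim.

Let $I$ be a cell inside one segment. For $K\le i<2K$ we have $\int_I\phi_{i,I}P=0$ and $\int_I|\phi_{i,I}|\le K^{-1/2}$. Hence $\sqrt n\,\hat a_i(I)=\int_I\phi_{i,I}\Gamma\,dB+o_p(1)$, uniformly in $i$ and $I$.

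The covariance matrix of these $K$ Gaussian integrals has eigenvalues between $\min_I\Gamma^2$ and $\max_I\Gamma^2$. Their sum of squares therefore lies between these two multiples of a $\chi^2_K$ variable. For fixed $\epsilon\in(0,1)$,
$$
K\,\mathbb P(|\chi^2_K/K-1|>\epsilon)\le2Ke^{-K\epsilon^2/8}\to0.
$$
So the cell estimates are uniformly consistent over such cells. For large $K$, at most one of any three consecutive cells has a change-point in its interior. The median is thus uniformly consistent. ∎

**Lemma A.4.** *Let $Z$ be a continuous centered Gaussian process with unit variance on a subinterval of $[0,1]$. Suppose that $A\ge1$ and that $\mathbb E\{Z(k)-Z(k')\}^2\le A|k-k'|$ whenever $|k-k'|\le1/A$. Then, for an absolute constant $C$ and all $t>0$,*
$$
\mathbb P(\sup|Z|>C+t)\le4Ae^{-t^2/2}.
$$

**Proof.** Split the index set into at most $2A$ intervals of length at most $1/A$. On each of them, Dudley's entropy bound gives $\mathbb E\sup Z\le C$. Borell's inequality then gives $\mathbb P(\sup Z>C+t)\le e^{-t^2/2}$. Apply the same argument to $-Z$ and take a union bound. ∎
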